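# Counting Only Simultaneous Ties: Adaptively Minimax Optimal Regret via Ranked Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $N$ experts when the conditional law of the data may move freely inside an unknown convex set. Bilodeau, Negrea, and Roy showed that regret of order $\sqrt{T\log N_0}+(\log N)/\Delta_0$ can be attained adaptively, where $N_0$ counts the experts that are optimal for some distribution in the set and $\Delta_0$ is the gap to the rest. We show that only experts that are nearly optimal for the *same* distribution need to be counted. For generic mixtures of $d$ sources, this replaces $N_0$, which can equal $N$ even when $d=2$, by a number that is at most $d$. We determine the minimax regret in terms of the resulting *tie profile*, up to a universal constant and at every horizon, and we attain it with one parameter-free algorithm. The algorithm ranks the experts and restarts on geometrically growing epochs. In contrast, follow-the-regularized-leader with square-root scaling loses a factor of order $(\log N)^{1/4}$ for every continuous regularizer, as does Meta-CARE.

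## 1 Introduction

An adaptive guarantee is only as informative as the measure of difficulty to which it adapts. If that measure places an easy problem in the same class as a hard one, a method can be optimal for the class while gaining nothing on the easy problem.

Bilodeau, Negrea, and Roy [BNR23] introduced a measure of difficulty for sequential data that are neither i.i.d. nor fully adversarial. In their *semi-adversarial* setting, the environment draws each observation from a distribution of its choice in a convex set unknown to the player. An expert is *effective* if it is optimal, or arbitrarily close to optimal, somewhere in this set. Their main theorem says that the minimax regret is eventually of order
$$\sqrt{T\log N_0}+\frac{\log N}{\Delta_0},\tag{1}$$
where $N_0$ is the number of effective experts and $\Delta_0$ is the smallest gap of the others. Their algorithm Meta-CARE attains this rate without knowing either quantity. Negrea et al. [NBCOR21] later obtained sharper bounds, based on the same expert-by-expert gaps, with the algorithm FTRL-CARL.

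The count $N_0$ does not distinguish experts that compete with each other from experts that are good in different circumstances. An environment that mixes just two sources can make each of the $N$ experts optimal at some mixing proportion, although no more than two are ever optimal together. The bounds above then give the adversarial rate $\sqrt{T\log N}$. We show that regret of order $\sqrt T$ is attainable in this example for large $T$, and we identify the general rate at every horizon.

**Contributions.** We introduce the *tie profile* of a constraint, which records for each $k$ how nearly $k$ experts can be tied for best under a single distribution. Our main result gives the minimax regret for each profile and shows that one algorithm, RARE (rank and restart), attains it simultaneously for all profiles and horizons. The rate is never larger than (1), and it can be smaller by a factor of order $\sqrt{\log N}$. This answers the question in [BNR23] of finding finer characterizing quantities, and it does so with the uniformity in $T$ left open there.

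The profile leaves little room for further refinement through the mean losses. For every individual convex constraint on the means, RARE is within a factor $O(\log\log N)$ of an oracle benchmark, and this factor cannot be improved. Finally, we show that the gain requires a different algorithm: Decreasing Hedge, FTRL-CARE, Meta-CARE and FTRL-CARL all miss the new rate by an unbounded factor.

**Organization.** Section 2 fixes notation, and Section 3 defines tie profiles and gives examples. Section 4 states the main results. Section 5 contains the concentration inequality we need, and Section 6 states the minimax lower bounds. Section 7 gives the lower bound for follow-the-regularized-leader (FTRL). We introduce RARE in Section 8, analyze it in Section 9, and review the literature in Section 10. The appendices prove the lower bounds and the oracle comparison.

## 2 Notation and problem setup

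We use the protocol of [BNR23]. On round $t$, each of $N\ge2$ experts makes a prediction, the player makes a prediction, and a response is revealed. Losses lie in $[0,1]$. Write $\ell(t)\in[0,1]^N$ for the vector of expert losses and $L(t)=\sum_{s\le t}\ell(s)$. Let $m(t)$ be the conditional mean of $\ell(t)$ given the history before round $t$. The *regret* $R(T)$ is the player's cumulative loss minus $\min_iL_i(T)$.

A *proper* policy computes a probability vector $w(t)$ from the history and emulates an expert drawn privately from $w(t)$. Its *quasi-regret*
$$\hat R(T)=\sum_{t\le T}\langle w(t),\ell(t)\rangle-\min_iL_i(T)$$
has the same expectation as $R(T)$.

A *convex constraint* is a nonempty convex set $\mathcal D$ of joint laws for the expert predictions and the response. The class $\mathscr P(\mathcal D)$ consists of the data-generating mechanisms whose conditional law given the history always lies in $\mathcal D$. Under such a mechanism, $m(t)$ lies in the convex set
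$$M(\mathcal D)=\{\mu\ell:\mu\in\mathcal D\}\subseteq[0,1]^N$$
of mean loss vectors.

Our upper bounds hold for every loss function with values in $[0,1]$. As in [BNR23], the lower bounds concern a particular one. We use the *canonical game*: the response is $y\in[0,1]^N$, the prediction $i\in[N]$ has loss $y_i$, and expert $i$ always predicts $i$.

Logarithms are natural unless a base is shown, and $1/0=\infty$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only universal positive constants. In particular, they do not hide a requirement that $T$ be large.

## 3 Tie profiles

For $m\in\mathbb R^N$, let $m_{(1)}\le\dots\le m_{(N)}$ be its ordered coordinates.

**Definition 1.** The *tie profile* of a nonempty set $M\subseteq[0,1]^N$ is the sequence
$$\Gamma_k(M)=\inf_{m\in M}\big(m_{(k)}-m_{(1)}\big),\qquad k\in[N].$$
Its *tie number* is $K_0(M)=\max\{k:\Gamma_k(M)=0\}$. For a constraint $\mathcal D$, these are computed from $M(\mathcal D)$.

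Call any sequence $0=\Gamma_1\le\dots\le\Gamma_N\le1$ a *profile*. Let $\mathscr P_\Gamma$ be the union of the classes $\mathscr P(\mathcal D)$ over convex $\mathcal D$ with $\Gamma_k(\mathcal D)\ge\Gamma_k$ for all $k$.

### 3.1 Relation to effective experts

The gap of expert $i$ in [BNR23] is $\Delta_i=\inf_{m\in M}(m_i-m_{(1)})$. The number of zero gaps is $N_0$, and the smallest positive gap is $\Delta_0$. Each $\Delta_i$ is computed at the distribution most favourable to expert $i$, whereas $\Gamma_k$ requires one distribution to be favourable to $k$ experts. Since $m_i-m_{(1)}\ge\Delta_i$ for every $m\in M$ and every $i$, sorting gives
$$\Gamma_k\ge\Delta_{(k)}\ \text{ for all }k,\qquad K_0\le N_0,\qquad \Gamma_k\ge\Delta_0\ \text{ for }k>N_0.\tag{2}$$

### 3.2 Examples of tie profiles

**Example 1 (I.I.D. and adversarial).** If $M$ is a singleton, the profile lists the usual stochastic gaps in increasing order. If $M=[0,1]^N$, the profile vanishes and $K_0=N$. ◁

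**Example 2 (Mixtures of sources).** The motivating application in [BNR23] takes $\mathcal D$ to be the convex hull of $d$ source distributions. For Lebesgue-almost every $d\times N$ matrix of mean losses, $K_0\le d$. Indeed, $M$ is compact, so $K_0>d$ means that $d+1$ experts are tied at some mixing vector $\alpha$. The $d$ differences between one of their columns and the others are then orthogonal to $\alpha\ne0$. Hence one of finitely many nonzero determinant polynomials vanishes. ◁

**Example 3 (Two sources with every expert effective).** Let $x_i=i/N$, and let $M$ be the segment
$$m_i(\theta)=\tfrac12+\tfrac14(x_i^2-2\theta x_i),\qquad\theta\in[0,1].$$
Expert $i$ is uniquely optimal at $\theta=x_i$, so $N_0=N$. This remains true after any sufficiently small perturbation of the sources. On the other hand, $f(x)=x^2-2\theta x$ satisfies
$$\max\{f(x),f(z)\}\ge f(y)+(y-x)(z-y)\qquad\text{for }x<y<z.\tag{3}$$
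Apply this to the two extremes of any $k\ge3$ grid points and a grid point nearest their midpoint. It gives $\Gamma_k\ge(k/8N)^2$, and so $K_0=2$. ◁

## 4 Adaptive optimality for tie profiles

### 4.1 Minimax rates

Define
$$\Psi_T(\Gamma)=\min_{k\in[N]}\bigg\{\sqrt{T\log k}+\sum_{j=k+1}^N\frac1{j\,\Gamma_j}\bigg\}.$$
The algorithm RARE, defined in Section 8, takes only $N$ as input. Our main result follows from Theorems 3 and 5 below.

**Theorem 1 (Main result).** *For all $N\ge2$, all $T\ge1$ and every profile $\Gamma$,*
$$\sup_{\pi\in\mathscr P_\Gamma}\mathbb E_{\pi,\mathrm{RARE}}\,R(T)\lesssim\min\{T,\Psi_T(\Gamma)\}.$$
*If $\Gamma_N\le1/2$, then in the canonical game*
$$\sup_{\pi\in\mathscr P_\Gamma}\mathbb E_{\pi,\mathrm{RARE}}\,R(T)\ \asymp\ \inf_{\hat\pi}\sup_{\pi\in\mathscr P_\Gamma}\mathbb E_{\pi,\hat\pi}\,R(T)\ \asymp\ \min\{T,\Psi_T(\Gamma)\},$$
*where the policy $\hat\pi$ may depend on $\Gamma$ and $T$.*

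Some restriction on the gaps is needed for the lower bound, since one round reveals the best expert when $\Gamma_2=1$.

Taking $k=N_0$ and using (2) recovers the upper bound (1), now at every horizon. Taking $k=K_0<N$ gives
$$\mathbb E\,R(T)\lesssim\sqrt{T\log K_0}+\frac{\log(N/K_0)}{\Gamma_{K_0+1}}.$$
For almost every mixture of $d\ge2$ sources, the regret is therefore eventually $O(\sqrt{T\log d})$. In Example 3, taking $k=\min\{N,\lceil2+NT^{-1/4}\rceil\}$ gives
$$\mathbb E\,R(T)\lesssim\sqrt{T\log(2+NT^{-1/4})}.$$
This is $O(\sqrt T)$ once $T\ge N^4$, whereas (1) equals $\sqrt{T\log N}$.

The proofs use an integral form of $\Psi_T$. For $x,\varepsilon\ge0$, set
$$u(x)=\log\#\{k:\Gamma_k\le x\},\qquad I(\varepsilon)=\int_\varepsilon^\infty\frac{u(x)}{x^2}\,dx=\sum_{j=2}^N\frac{\log(j/(j-1))}{\max\{\varepsilon,\Gamma_j\}}.$$
Since $1/j\le\log(j/(j-1))\le2/j$,
$$\Psi_T(\Gamma)\le\inf_{\varepsilon\ge0}\{\varepsilon T+I(\varepsilon)\}\le2\Psi_T(\Gamma).\tag{4}$$
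For the first inequality, take $k=e^{u(\varepsilon)}$ and use the arithmetic–geometric mean inequality, or take $k=1$ if $\varepsilon=0$. For the second, take $\varepsilon=\sqrt{(\log k)/T}$.

### 4.2 Optimality for individual constraints

Theorem 1 concerns the hardest constraint with a given profile. We can also compare RARE with an oracle that is told the mean constraint itself. For nonempty convex $M\subseteq[1/4,3/4]^N$, let $\mathcal D_M$ contain all laws in the canonical game with mean in $M$. Set
$$V_T(M)=\inf_{\hat\pi}\sup_{\pi\in\mathscr P(\mathcal D_M)}\mathbb E_{\pi,\hat\pi}R(T),\qquad\bar V_T(M)=\max_{t\le T}V_t(M).$$
We use the running maximum because an oracle that knows a uniformly best expert has expected regret tending to zero.

**Theorem 2.** *Let $N\ge2$, and let $M$ range over nonempty convex subsets of $[1/4,3/4]^N$.*

*(i) For all $M$ and $T$,*
$$\sup_{\pi\in\mathscr P(\mathcal D_M)}\mathbb E_{\pi,\mathrm{RARE}}R(T)\lesssim\log\log(8N)\,\bar V_T(M).$$

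*(ii) If $K_0(M)\ge2$, then for all $T$ beyond a threshold depending on $M$,*
$$\sup_{\pi\in\mathscr P(\mathcal D_M)}\mathbb E_{\pi,\mathrm{RARE}}R(T)\asymp V_T(M)\asymp\sqrt{T\log K_0(M)}.$$

*(iii) For all $T$ beyond a threshold depending on $N$, and every policy $\hat\pi$, there is a singleton $M$ with*
$$\sup_{\pi\in\mathscr P(\mathcal D_M)}\mathbb E_{\pi,\hat\pi}R(T)\gtrsim\log\log(8N)\,\bar V_T(M).$$

### 4.3 Discussion

Theorem 2(ii) shows that $K_0$ governs the leading term for each mean constraint separately. By Example 3, the corresponding statement for $N_0$ is false.

The hard instances for Theorem 1 are i.i.d., so they have $\Gamma_k=\Delta_{(k)}$. Together with (2), this shows that, for gaps at most $1/2$, the bound for RARE is at most a constant times *any* valid guarantee that is a nonincreasing function of the sorted gaps $\Delta_{(k)}$.

The profile sees only mean losses, so our results do not capture gains from small variances or from correlations between experts. We have not tried to optimize the constants, which are large.

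## 5 Concentration of measure for predictable rankings

A union bound that treats all experts alike costs $\sqrt{n\log N}$ over $n$ rounds. We instead give each expert a width determined by its rank. No constraint on the mechanism is needed.

**Lemma 1.** *Fix an interval of $n$ rounds, a proper policy, and a permutation $(k_i)$ of $[N]$ determined by the history before the interval. Let $\zeta\ge0$ be the smallest number such that, for every initial segment $\mathcal T$ of the interval and every $i$,*
$$\Big|\sum_{t\in\mathcal T}(\ell_i(t)-m_i(t))\Big|\le\sqrt n\,\big(\sqrt{1+\log k_i}+\zeta\big),\qquad\Big|\sum_{t\in\mathcal T}\langle w(t),\ell(t)-m(t)\rangle\Big|\le\sqrt n\,\zeta.$$
*Then $\mathbb P(\zeta>x)\le3e^{-2x^2}$ for $x\ge0$. In particular, $\|\zeta\|_p\lesssim\sqrt p$ for $p\ge1$.*

*Proof.* Condition on the history before the interval. Each sum is a martingale whose increments lie in predictable intervals of length one. The maximal Azuma–Hoeffding inequality and a union bound give
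$$\mathbb P(\zeta>x)\le2e^{-2x^2}\Big(1+\sum_{k\ge1}e^{-2}k^{-2}\Big)\le3e^{-2x^2}.\qquad\square$$

## 6 Minimax lower bounds

The first bound applies to a player who knows the profile, and the second to a player who knows the mean constraint. Both concern the canonical game and are proved in Appendix A.

**Theorem 3.** *Let $\Gamma$ be a profile with $\Gamma_N\le1/2$, and let $T\ge1$. For every policy there is an i.i.d. mechanism in $\mathscr P_\Gamma$ under which $\mathbb ER(T)\gtrsim\min\{T,\Psi_T(\Gamma)\}$.*

**Proposition 1.** *Let $M\subseteq[1/4,3/4]^N$ be nonempty and convex. For all positive integers $d\le t$ and $2^d\le k\le N$,*
$$V_t(M)\ge\tfrac18\sqrt{dt}-t\,\Gamma_k(M).\tag{5}$$
*Moreover, for all $T\ge1$ and $2\le k\le N$,*
$$\bar V_T(M)\gtrsim\min\Big\{T,\ \sqrt{T\log k},\ \frac{\log k}{\Gamma_k(M)}\Big\}.\tag{6}$$

## 7 Performance of FTRL

Given a continuous concave function $H$ on the simplex, FTRL with square-root scaling plays
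$$w(t+1)\in\arg\min_w\big\{\langle L(t),w\rangle-\sqrt{t+1}\,H(w)\big\}.\tag{7}$$
The function $H$ may depend on $N$. This family contains every parametrization of Decreasing Hedge, as well as FTRL-CARE [BNR23] and FTRL-CARL [NBCOR21]. Meta-CARE, as parametrized in [BNR23], combines Decreasing Hedge and FTRL-CARE by exponential weights with learning rate $1/\sqrt t$ after $t$ rounds.

**Theorem 4.** *Let $d$ be an integer exceeding a universal constant, and let $N=1+2^{d^2}(1+2^d)$. Consider any algorithm of the form (7), or Meta-CARE. For every sufficiently large multiple $T$ of $5d^2$, there are a line segment $M\subseteq[1/4,3/4]^N$ and a mechanism in $\mathscr P(\mathcal D_M)$ such that*
$$\Psi_T(\Gamma(M))\lesssim\sqrt T\qquad\text{and}\qquad\mathbb ER(T)\gtrsim\sqrt T\,(\log N)^{1/4}.$$

The proof is in Appendix A.3. The environment watches many groups of experts and selects one whose best member has been unlucky. It then changes its mixing proportion to bring that group to the front. The cumulative losses now show a large tie for the lead, although no distribution in the constraint has one. FTRL pays for this tie and gains too little from the preceding change to compensate.

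The segment depends on $T$. Thus Theorem 4 rules out the guarantee of Theorem 1 for these algorithms, but it does not address their limiting behaviour on a fixed constraint.

## 8 Beating FTRL without oracle knowledge

### 8.1 Hedging with a ranked prior

We use a standard rule with one learning rate per expert, of the kind found in [CV10, GSvE14, KvE15]. It is given a horizon $n$ and a ranking $(k_i)$. Put
$$a_i=\sqrt{1+\log k_i},\qquad p_i=\frac1{k_i(k_i+1)},\qquad\eta_i=\min\Big\{\frac12,\frac{a_i}{\sqrt n}\Big\}.$$
Let $\rho_i(s)$ be the sum of $\langle w,\ell\rangle-\ell_i$ over the rule's first $s$ rounds. Its next weights are proportional to $p_i\eta_i\exp\{\eta_i\rho_i(s)-\eta_i^2s\}$.

**Lemma 2.** *For every loss sequence, every $s\le n$ and every $i$, we have $\rho_i(s)\le3a_i\sqrt n$.*

*Proof.* For $|x|\le1$ and $0\le\eta\le1/2$, we have $e^{\eta x-\eta^2}\le1+\eta x$. Apply this to each term of $\sum_ip_i\exp\{\eta_i\rho_i(s)-\eta_i^2s\}$. The choice of weights makes the linear terms sum to zero, so the sum is nonincreasing in $s$ and is at most one. Hence
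$$\rho_i(s)\le\frac{\log(1/p_i)}{\eta_i}+\eta_in\le\frac{2a_i^2}{\eta_i}+\eta_in.$$
This proves the claim if $a_i/\sqrt n\le1/2$. Otherwise $\rho_i(s)\le n<2a_i\sqrt n$. □

### 8.2 The rank-and-restart algorithm

Epoch $r\ge1$ has $4^r$ rounds and ends at $t_r=4+\dots+4^r$, with $t_0=0$. Let $r(t)$ be the epoch containing round $t$. The algorithm maintains the *weighted regrets*
$$Y_i(t)=\sum_{s\le t}4^{r(s)}\big[\langle w(s),\ell(s)\rangle-\ell_i(s)\big].$$
It also maintains *allowances* $P_{r,i}$, starting from $P_{0,i}=0$, and *slacks*
$$S_{r,i}=P_{r,i}-Y_i(t_r).$$

> **RARE.** In each epoch $r=1,2,\dots$:
>
> 1. Rank the experts by increasing $S_{r-1,i}$, breaking ties by index. Let $k_{r,i}$ be the rank of expert $i$. Set $a_{r,i}=\sqrt{1+\log k_{r,i}}$ and $P_{r,i}=P_{r-1,i}+4\cdot8^ra_{r,i}$.
> 2. Follow the expert of rank one. Stop doing so after the first round $t$ of the epoch, if any, on which $Y_i(t)-Y_i(t_{r-1})>S_{r-1,i}/2$ for some $i$.
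> 3. On the remaining rounds of the epoch, run a fresh copy of the rule in Section 8.1 with horizon $4^r$ and ranking $(k_{r,i})$.

The cost is $O(N)$ operations per round and one sort per epoch.

Ranking by slack is the same as ranking by weighted cumulative loss plus allowance. By Lemmas 1 and 2, the allowance covers both the regret of the hedging rule and, up to a term common to all experts, the noise in the expert's losses. A previously poor rank therefore widens the margin that an expert needs for promotion. This protects the ranking from the selection effect in Theorem 4.

### 8.3 Performance of RARE

**Theorem 5.** *RARE has the following guarantees.*

*(i) Consider any data-generating mechanism and any $T\ge1$. Let $\hat\Gamma$ be the tie profile of the random convex hull of $m(1),\dots,m(T)$. Then, almost surely,*
$$\hat R(T)\le C\big(\Psi_T(\hat\Gamma)+\sqrt T\,Z_T\big),$$
*where $Z_T\ge0$ satisfies $\|Z_T\|_p\le\sqrt p$ for all $p\ge1$.*

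*(ii) If $\mathcal D$ is convex with $\Gamma_2(\mathcal D)>0$, then under every $\pi\in\mathscr P(\mathcal D)$,*
$$\mathbb E\sup_{T\ge1}\hat R(T)\le C\sum_{k=2}^N\frac1{k\,\Gamma_k(\mathcal D)}.$$

**Remark 1.** Part (i) assumes no constraint fixed in advance. At an additive expected cost of order $\sqrt T$, RARE adapts to the smallest convex mean constraint that holds in hindsight. ◁

## 9 Proofs of upper bounds

The central quantity is
$$B_r=\max_{1\le q\le r}\ \max_{j\in[N]}\big(8P_{q,j}-S_{q-1,j}\big).$$
It is nondecreasing in $r$, it is at least one, and by definition
$$8P_{r,i}\le B_r+S_{r-1,i}.\tag{8}$$
We first show that $B_r$ controls both the regret and the ranks. The ranks determine the allowances, so this yields a fixed-point inequality for $B_r$.

### 9.1 Regret and ranks

**Lemma 3.** *For every loss sequence, all $r\ge1$, all $i$ and all $t$ in epoch $r$,*
$$Y_i(t)\le P_{r,i}-\tfrac12S_{r-1,i}\le B_r,\qquad S_{r,i}\ge\tfrac12S_{r-1,i}\ge0.$$

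*Proof.* Suppose inductively that $S_{r-1,i}\ge0$ for all $i$. During step 2, $Y_i$ rises above $Y_i(t_{r-1})$ by at most $S_{r-1,i}/2+4^r$. By Lemma 2, step 3 adds at most $3\cdot8^ra_{r,i}$. Since $Y_i(t_{r-1})=P_{r-1,i}-S_{r-1,i}$ and $4^r\le8^ra_{r,i}$, the first inequality follows. The second follows from (8). Taking $t=t_r$ gives the claim about the slacks. □

Let $\bar Y_r$ be the maximum of zero and all values $Y_i(t)$ with $t$ in epoch $r$. Summation by parts gives
$$\sum_{t\le T}\big[\langle w(t),\ell(t)\rangle-\ell_i(t)\big]=4^{-r(T)}Y_i(T)+\sum_{1\le r<r(T)}(4^{-r}-4^{-r-1})Y_i(t_r).$$
All coefficients are nonnegative, so
$$\hat R(T)\le\sum_{r\le r(T)}4^{-r}\bar Y_r,\qquad\bar Y_r\le B_r.\tag{9}$$

Let $\zeta_r$ be the variable of Lemma 1 for epoch $r$ and ranking $(k_{r,i})$. Set
$$\Xi_r=\sum_{q\le r}8^q\zeta_q,\qquad A_r=2^r+4^{-r}\Xi_r.$$
Minkowski's inequality gives
$$\|A_r\|_p\lesssim2^r\sqrt p\qquad(p\ge1).\tag{10}$$
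Finally, let $W_r=\sum_{q=1}^r16^q$ and define
$$\bar m_r=\frac1{W_r}\sum_{t\le t_r}4^{r(t)}m(t),\qquad X_{r,i}=\sum_{t\le t_r}4^{r(t)}\big[\langle w(t),\ell(t)\rangle-m_i(t)\big].$$
The vector $\bar m_r$ is a convex combination of $m(1),\dots,m(t_r)$.

**Lemma 4.** *For all $r\ge1$ and all $i$,*
$$-S_{r,i}-\Xi_r\le X_{r,i}\le2P_{r,i}-S_{r,i}+\Xi_r,\tag{11}$$
$$16^r\big(\bar m_{r,i}-\min_j\bar m_{r,j}\big)\le B_r+2\Xi_r+S_{r,i}.\tag{12}$$
*If $\Gamma$ is the tie profile of a set containing $\bar m_r$, then also*
$$16^r\,\Gamma_{k_{r+1,i}}\le B_r+2\Xi_r+S_{r,i}.\tag{13}$$

*Proof.* By the definition of $\zeta_q$,
$$|X_{r,i}-Y_i(t_r)|\le\sum_{q\le r}8^q(a_{q,i}+\zeta_q)\le P_{r,i}+\Xi_r,$$
which gives (11). By Lemma 3 and (8),
$$2P_{r,j}-S_{r,j}\le2P_{r,j}-\tfrac12S_{r-1,j}\le B_r.$$
Hence $X_{r,j}\le B_r+\Xi_r$ for all $j$. Now (12) follows from $X_{r,j}-X_{r,i}=W_r(\bar m_{r,i}-\bar m_{r,j})$ and $W_r\ge16^r$.

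For (13), let $k=k_{r+1,i}$. At least $k$ experts have slack at most $S_{r,i}$, and one of them has gap at least $\Gamma_k$ under $\bar m_r$. Apply (12) to that expert. □

### 9.2 The fixed-point inequality

The next lemma holds outcome by outcome, so $M$ and $\varepsilon$ may depend on the data.

**Lemma 5.** *Let $M\subseteq[0,1]^N$ be nonempty and convex, with profile $\Gamma$ and associated functions $u$ and $I$. For each $\varepsilon\ge0$ there are numbers $b_r\ge0$, depending only on $\Gamma$ and $\varepsilon$, such that $\sum_{r\ge1}b_r\le2^{26}I(\varepsilon)$ and*
$$4^{-r}B_r\le74A_r+4^r\varepsilon+b_r$$
*whenever $m(t)\in M$ for all $t\le t_{r-1}$.*

*Proof.* Define
$$U(x)=\sum_{h\ge0}48^{-h}u(32^hx),\qquad b_r=\int_\varepsilon^\infty4^r\,\mathbf 1\{4^rx^2\le2^{24}U(x)\}\,dx.$$
The function $U$ is finite and nondecreasing. A change of variables gives
$$\int_\varepsilon^\infty\frac{U(x)}{x^2}\,dx\le\sum_{h\ge0}(32/48)^hI(\varepsilon)=3I(\varepsilon).$$
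Summing the geometric series in $r$ under the integral yields $\sum_rb_r\le\frac43\cdot2^{24}\cdot3I(\varepsilon)=2^{26}I(\varepsilon)$.

Let $(q,j)$ attain the maximum defining $B_r$, and put
$$z=B_r+S_{q-1,j}+2\Xi_r=8P_{q,j}+2\Xi_r,\qquad\gamma=z/16^{r-1}.$$
For $2\le p\le q$, Lemma 3 gives $S_{p-1,j}\le2^{q-p}S_{q-1,j}$. By convexity $\bar m_{p-1}\in M$, so (13) implies
$$16^{p-1}\Gamma_{k_{p,j}}\le B_r+2\Xi_r+2^{q-p}S_{q-1,j}\le2^{r-p}z.$$
The outer inequality also holds for $p=1$, because $\Gamma_N\le1\le z$. Thus $\Gamma_{k_{p,j}}\le32^{r-p}\gamma$, and so $\log k_{p,j}\le u(32^{r-p}\gamma)$, for all $p\le q$.

Substituting this into $P_{q,j}=4\sum_{p\le q}8^pa_{p,j}$ gives
$$z\le2\Xi_r+32\cdot8^r\sum_{h\ge0}8^{-h}\Big(1+\sqrt{u(32^h\gamma)}\Big)\le2\Xi_r+37\cdot8^r+64\cdot8^r\sqrt{U(\gamma)}.$$
The last step uses Cauchy–Schwarz and $\sum_h(48/64)^h=4$. Hence either $z\le4\Xi_r+74\cdot8^r$ or $z\le128\cdot8^r\sqrt{U(\gamma)}$.

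In the first case, $4^{-r}B_r\le4^{-r}z\le74A_r$.

In the second case, $4^r\gamma^2\le2^{22}U(\gamma)$, and we use $4^{-r}B_r\le4^{-r}z\le4^r\gamma$. If $\gamma\le\varepsilon$, this is at most $4^r\varepsilon$. If $\gamma>\varepsilon$, the indicator defining $b_r$ equals one throughout $[\gamma,2\gamma]$, so $4^r\gamma\le b_r$. □

*Proof of Theorem 5(i).* Apply Lemma 5 with $M$ the convex hull of $m(1),\dots,m(T)$. Since $4^{r(T)}\le4T$, (9) gives, for every $\varepsilon\ge0$,
$$\hat R(T)\le74\sum_{r\le r(T)}A_r+\tfrac{16}3\varepsilon T+2^{26}I(\varepsilon).$$
By (10), the first sum has $L^p$ norm at most $C\sqrt{pT}$. Minimize over $\varepsilon$ and use (4). □

### 9.3 A single best expert

Assume the hypotheses of Theorem 5(ii), and let $M=M(\mathcal D)$. Since $\Gamma_2>0$, the sets $\{m\in M:m_i=m_{(1)}\}$, for $i\in[N]$, are disjoint. They are relatively closed and cover the connected set $M$. Hence one expert, denoted $*$, is optimal throughout $M$.

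Put $D_r=B_r+8\Xi_r$. Call epoch $r$ *calm* if $r\ge2$ and $2D_r\le16^{r-1}\Gamma_2$.

**Lemma 6.** *In a calm epoch, RARE follows expert $*$ on every round, and $\bar Y_r\le\bar Y_{r-1}$.*

*Proof.* For $i\ne*$, (12) gives $2D_r\le16^{r-1}\Gamma_2\le D_r+S_{r-1,i}$, so
$$S_{r-1,i}\ge D_r.\tag{14}$$
Since $\langle w(t),m(t)\rangle\ge m_*(t)$, the second bound in Lemma 1 gives $X_{r-1,*}\ge-\Xi_r$. By (11) and (8),
$$S_{r-1,*}\le2P_{r-1,*}+2\Xi_r\le\tfrac14(B_r+S_{r-1,*})+2\Xi_r.$$
Thus $S_{r-1,*}\le D_r/3$, and expert $*$ has rank one.

While the player follows $*$, the value $Y_*$ does not change. For $i\ne*$, we use $m_*(t)\le m_i(t)$, the definition of $\zeta_r$, (8) and (14) to obtain
$$Y_i(t)-Y_i(t_{r-1})\le8^r(a_{r,*}+a_{r,i}+2\zeta_r)\le2P_{r,i}+2\Xi_r\le\tfrac14(D_r+S_{r-1,i})\le\tfrac12S_{r-1,i}.$$
So step 2 lasts for the whole epoch, and $Y_*(t)=Y_*(t_{r-1})\le\bar Y_{r-1}$ throughout it. For $i\ne*$, Lemma 3, (8) and (14) give
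$$Y_i(t)\le\tfrac18(B_r+S_{r-1,i})-\tfrac12S_{r-1,i}\le0.\qquad\square$$

*Proof of Theorem 5(ii).* Write $I=I(0)$, so that
$$\frac{\log2}{\Gamma_2}\le I\le2\sum_{k=2}^N\frac1{k\Gamma_k}.$$
Let $\mathcal N$ be the set of epochs that are not calm. Lemma 6 and (9) give $\bar Y_r\le\sum_{q\le r,\,q\in\mathcal N}B_q$. Lemma 5 with $\varepsilon=0$ then yields
$$\sup_T\hat R(T)\le\frac43\sum_{r\in\mathcal N}4^{-r}B_r\lesssim I+\sum_{r\in\mathcal N}A_r.\tag{15}$$

If $r\in\mathcal N$ and $r\ge2$, then $4^r\Gamma_2/32<4^{-r}D_r\le82A_r+2^{26}I$. Therefore, for a universal constant $C_1$,
$$4^r\le C_1I(A_r+I)\qquad\text{for all }r\in\mathcal N.$$
This covers $r=1$ as well, because $I\ge\log2$.

By (10), the epochs with $4^r\le2C_1I^2$ contribute $O(I)$ to the expectation of (15). Any later epoch in $\mathcal N$ has $A_r\ge4^r/(2C_1I)$. For these epochs,
$$\mathbb E\big[A_r\mathbf 1\{r\in\mathcal N\}\big]\le(2C_1I)^2\,16^{-r}\,\mathbb EA_r^3\lesssim I^22^{-r}.$$
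The sum of these terms over $4^r>2C_1I^2$ is also $O(I)$. □

*Proof of Theorem 1.* Let $\pi\in\mathscr P(\mathcal D)$, where $\mathcal D$ is convex and $\Gamma(\mathcal D)\ge\Gamma$ coordinatewise. Then $\hat\Gamma\ge\Gamma$, and Theorem 5(i) gives $\mathbb ER(T)\lesssim\Psi_T(\Gamma)+\sqrt T$. If the minimum defining $\Psi_T(\Gamma)$ is attained at some $k\ge2$, the last term is absorbed. Otherwise it is attained at $k=1$, so $\Gamma_2>0$ and Theorem 5(ii) gives the bound. Always $R(T)\le T$. The matching lower bound is Theorem 3. □

## 10 Related work

### 10.1 Distributional constraints

The closest works are [BNR23] and [NBCOR21]. The second attains (1) with a single root-logarithmic regularizer, shortens the time needed to adapt, and gives refined upper bounds in terms of the individual gaps $\Delta_i$. All of those gaps vanish in Example 3. Rakhlin, Sridharan, and Tewari [RST11] developed a general minimax theory for constrained adversaries, and Blanchard and Kpotufe [BK25] study learnability under distributional constraints. Sachs et al. [SHvEG22] interpolate between stochastic and adversarial convex optimization using the variance and variation of the gradients.

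Abernethy et al. [AABR09] showed that ties among the minimizers of expected loss give $\sqrt T$ lower bounds. Inequality (5) is a finite-time instance of their idea. Our upper bound provides a converse for convex mean constraints, without requiring the player to know the constraint.

### 10.2 Notions of easy data

Mourtada and Gaïffas [MG19] proved that Decreasing Hedge is optimal for both adversarial data and i.i.d. data with a gap. Their lower bound of order $(\log N)/\Delta$ corresponds to Theorem 3 with $\Gamma_2=\dots=\Gamma_N=\Delta$. Second-order and quantile bounds [GSvE14, KvE15, FHPQW26] exploit small variance or an abundance of good experts. Shibukawa and Ito [SI26] treat heavy-tailed losses, with gap-dependent bounds that assume a unique best expert. These works adapt to features other than simultaneous ties.

### 10.3 Algorithmic and analytic tools

Restarting on geometric epochs is classical [CBL06]. Following a leader until a safety test fails is in the spirit of FlipFlop [dRvEGK14], and Lemma 5 resembles the fixed-point arguments of localization [BBM05]. The monotone potential in Appendix A.3 is the one behind best-case lower bounds for FTRL [GM16, GMM21]. The block construction in Appendix A.2 follows [BPS09]. To our knowledge, the tie profile, the ranking by slack and its analysis, and the selection argument for Theorem 4 are new.

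## Appendix A. Proofs of lower bounds

### A.1 Proof of Theorem 3

**The instance.** Let $\varepsilon=\sup\{x\ge0:u(x)\ge Tx^2\}$. The function $u$ is bounded, nondecreasing and right-continuous. Hence $u(\varepsilon)=T\varepsilon^2$, and $u(x)\le Tx^2$ for all $x\ge\varepsilon$. If $\varepsilon=0$, then $\Gamma_2>0$, and we set $\gamma_0=\Gamma_2$. Otherwise we set $\gamma_0=\min\{\varepsilon,1/2\}$. In every case $u(\gamma_0)\ge\log2$.

Let $g_1=0$ and $g_k=\max\{\Gamma_k,\gamma_0\}$ for $k\ge2$. Draw a uniform permutation $\sigma$ of $[N]$. Given $\sigma$, all losses are independent Bernoulli variables, and expert $i$ has mean $1/4+g_{\sigma(i)}$. Each of these mechanisms belongs to $\mathscr P_\Gamma$, so it suffices to bound the regret averaged over $\sigma$. If the player chooses expert $J_t$ on round $t$, then
$$\mathbb ER(T)\ge\sum_{t\le T}\mathbb E\,g_{\sigma(J_t)}.$$

For $j\ge-1$, put $\gamma_j=8^j\gamma_0$ and $v_j=\log\#\{k:g_k\le\gamma_j\}$. Then $v_{-1}=0$, and $v_j=u(\gamma_j)\ge\log2$ for $j\ge0$. Call $j\ge0$ *steep* if $v_j\ge4v_{j-1}$. In particular, $j=0$ is steep.

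**One scale.** Fix a steep $j$ and a round $t$ with $(t-1)\gamma_j^2\le v_j/48$. Let $q_k=\mathbb P(\sigma(J_t)=k)$, and choose $l\le e^{v_j}$ with $q_l\le e^{-v_j}$.

For $k\le e^{v_{j-1}}$, let $\sigma'$ be $\sigma$ with the values $k$ and $l$ exchanged. This changes at most two means, each by at most $\gamma_j$, and all means lie in $[1/4,3/4]$. The likelihood ratio of the first $t-1$ loss vectors under $\sigma$ relative to $\sigma'$ therefore has second moment, under $\sigma'$, at most
$$\big(1+\tfrac{16}3\gamma_j^2\big)^{2(t-1)}\le e^{v_j/4}.$$
By Cauchy–Schwarz,
$$\mathbb P_\sigma\big(\sigma(J_t)=k\big)\le e^{v_j/8}\,\mathbb P_{\sigma'}\big(\sigma'(J_t)=l\big)^{1/2}.$$
Averaging over $\sigma$ and applying Jensen's inequality gives $q_k\le e^{v_j/8}\sqrt{q_l}\le e^{-3v_j/8}$. Summing over $k\le e^{v_{j-1}}\le e^{v_j/4}$, we find
$$\mathbb P\big(g_{\sigma(J_t)}\le\gamma_{j-1}\big)\le e^{-v_j/8}\le2^{-1/8}.$$

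**Adding the scales.** At least $\min\{T,v_j/(48\gamma_j^2)\}$ rounds $t\le T$ meet the condition above. Also, $\sum_{j\ge0}\gamma_{j-1}\mathbf 1\{x>\gamma_{j-1}\}\le8x/7$ for $x\ge0$. Thus
$$\mathbb ER(T)\gtrsim\sum_{j\text{ steep}}\min\{T\gamma_j,\ v_j/\gamma_j\}.\tag{16}$$
If $\varepsilon>1/2$, then $v_0=\log N>T/4$, and the term $j=0$ equals $T/2$.

Otherwise $v_j\le T\gamma_j^2$ for all $j\ge0$, so each term in (16) equals $v_j/\gamma_j$. Let $\Sigma=\sum_{j\ge0}v_j/\gamma_j<\infty$. A scale that is not steep has $v_j/\gamma_j\le\frac12v_{j-1}/\gamma_{j-1}$, so the steep scales contribute at least $\Sigma/2$. Finally, $\varepsilon T\le v_0/\gamma_0\le\Sigma$, and
$$I(\varepsilon)=I(\gamma_0)\le\sum_{j\ge0}\frac{v_{j+1}}{\gamma_j}\le8\Sigma.$$
Hence $\mathbb ER(T)\gtrsim\varepsilon T+I(\varepsilon)\ge\Psi_T(\Gamma)$, by (4). □

### A.2 Proof of Proposition 1

We use the following *block noise*. Take $d$ blocks of $b$ rounds each, independent uniform signs $\xi_t$, and $2^d$ experts labelled by $z\in\{\pm1\}^d$. On a round $t$ in block $h$, add $z_h\xi_t/4$ to the loss of expert $z$. At every time, the accumulated noises of experts $z$ and $-z$ are opposite. At the end, the extreme values are $\pm G$, where
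$$G=\frac14\sum_{h=1}^d\Big|\sum_{t\in\text{block }h}\xi_t\Big|.$$
A sum of $b$ independent signs has expected absolute value between $\sqrt{b/2}$ and $\sqrt b$ [Sza76]. Therefore
$$\frac{d\sqrt b}{4\sqrt2}\le\mathbb EG\le\frac{d\sqrt b}4,\qquad\operatorname{Var}G\le\frac{db}{16}.\tag{17}$$

Fix $m\in M$ and use the loss vector $m$ on every round. Add block noise, with $b=\lfloor t/d\rfloor\ge t/(2d)$, to $2^d$ of the $k$ best experts. The player's expected loss is at least $tm_{(1)}$, while some expert has loss at most $tm_{(k)}-G$. Using (17) and optimizing over $m$ proves (5).

Next use independent Bernoulli losses with mean $m$, and let $t=\min\{T,\lceil\log_4N\rceil\}$. Fix $i^*\in\arg\min_im_i$. Each expert has zero cumulative loss with probability at least $4^{-t}\ge1/(4N)$. So some expert other than $i^*$ does with probability at least $1-e^{-1/8}$, independently of $L_{i^*}(t)$. Hence
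$$\bar V_T(M)\ge\mathbb E\big[L_{i^*}(t)-\min_iL_i(t)\big]\ge(1-e^{-1/8})\,t/4\gtrsim\min\{T,\log N\}.$$

Let $d=\lfloor\log_2k\rfloor$. The last display proves (6) if $T<d$ or $\Gamma_k>1/16$. Otherwise take $t=\min\{T,\lfloor d/(16\Gamma_k)^2\rfloor\}\ge d$. Then (5) gives $V_t(M)\ge\sqrt{dt}/16$, which again implies (6). □

### A.3 Proof of Theorem 4

**A potential.** The concave function $H$ attains its minimum at a vertex. Call the corresponding expert $0$, and subtract a constant so that $H\ge H(e_0)=0$. Write $\beta_t=\sqrt{t+1}$ and define
$$h_t=\beta_tH(w(t+1)),\qquad Q_t=\sum_{s\le t}\langle w(s),\ell(s)\rangle-\min_w\{\langle L(t),w\rangle-\beta_tH(w)\}.$$
Testing the minimum at $w(t)$ shows that $Q_t-Q_{t-1}\ge(\beta_t-\beta_{t-1})H(w(t))$. Since $Q_0\ge0$, the sequence $Q_t$ is nonnegative and nondecreasing. Since $\beta_t-\beta_{t-1}\ge1/(2\beta_T)$ for $t\le T$,
$$\sum_{t=0}^{T-1}h_t\le2(T+1)Q_T.\tag{18}$$
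The minimum equals $\langle L(t),w(t+1)\rangle-h_t$ and is at most $\min_iL_i(t)$. Consequently,
$$Q_t-h_t\le\hat R(t)\le Q_t,\qquad\sum_iw_i(t+1)\big(L_i(t)-\min_jL_j(t)\big)\le h_t.\tag{19}$$

**The constraint.** Let $T=5\tau$, $n=2^{d^2}$, $\kappa=1/72$ and $\Delta=d/(40\sqrt\tau)$. Throughout, $d$ and $H$ are fixed and $\tau$ is large. In particular, $\Delta\le\kappa/n^2$.

Divide the experts into groups $g=0,\dots,n$. Group $0$ has expert $0$ as its *head* and no other members. Every other group has one head and $2^d$ *followers*. With $x_g=g/n$, let $M=\{m^\theta:\theta\in[-4,2]\}$, where for an expert $i$ in group $g$,
$$m_i^\theta=\tfrac12+\kappa(x_g^2-2\theta x_g)+\Delta\,\mathbf 1\{i\text{ is a follower}\}.$$
These means lie in $[1/4,3/4]$.

By (3), among any three groups there is one whose members all have gap at least $\kappa/n^2$. Every follower has gap at least $\Delta$. Hence $\Gamma_3\ge\Delta$, and $\Gamma_k\ge\kappa/n^2$ for $k>2(1+2^d)$. For large $\tau$,
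$$\Psi_T(\Gamma(M))\le\sqrt{T\log2}+\frac{\log(2+2^{d+1})}\Delta+\frac{n^2\log N}\kappa\lesssim\sqrt T.$$

**The mechanism.** There are five phases of $\tau$ rounds. Losses equal their conditional means except where noise is specified.

1. Use $\theta=0$. Add block noise with $d^2$ blocks to the heads of groups $1,\dots,n$. Let $g_*$ be a group whose head receives the largest total noise, $G_1$, and put $x_*=x_{g_*}$.
2. Use $\theta=2x_*$.
3. Use $\theta=x_*$.
4. Use $\theta=x_*$. Add fresh block noise with $d$ blocks to the followers of $g_*$, and let $G_2$ be its largest final value.
5. Use $\theta=-4x_*$.

This mechanism belongs to $\mathscr P(\mathcal D_M)$. Let $\mathcal E=\{d\sqrt\tau/8\le G_1\le d\sqrt\tau\}$. By (17) and Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1-36/d^2\ge1/2$. The variable $G_2$ is independent of $\mathcal E$, and $\mathbb EG_2\ge\sqrt{d\tau}/6$. The martingale sum
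$$F=\sum_{t=3\tau+1}^{4\tau}\langle w(t),\ell(t)-m(t)\rangle$$
satisfies $\mathbb E|F|\le\sqrt\tau/4$.

**Phases 3 and 4.** Work on $\mathcal E$. For $2\tau\le t\le4\tau$, the average of $\theta$ up to time $t$ equals $x_*$. The head of $g_*$ trails its best follower by at least $G_1-t\Delta\ge\tau\Delta$. Members of other groups trail that follower by at least $2\tau\kappa/n^2-d\sqrt\tau-4\tau\Delta$, which is positive for large $\tau$. So a follower of $g_*$ is the leader throughout this period.

By (18), $\sum_{t<T}h_t\le12\tau Q_T$. Hence some $s\in[2\tau,3\tau)$ has $h_s\le12Q_T$, and (19) gives $\hat R(s)\ge-12Q_T$.

Let $f$ be the mean loss of the followers of $g_*$ in phases 3 and 4. Their head has mean $f-\Delta$, and every other expert has mean at least $f$. By (19), the head's weight on a round $t\in(s,4\tau]$ is at most $h_{t-1}/(\tau\Delta)$. Therefore
$$\sum_{t=s+1}^{4\tau}\langle w(t),\ell(t)\rangle\ge(4\tau-s)f-12Q_T+F.$$
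The followers of $g_*$ are tied at time $s$, so the leader's cumulative loss increases by $(4\tau-s)f-G_2$ over these rounds. It follows that $Q_T\ge\hat R(4\tau)\ge G_2+F-24Q_T$. Since $Q_T\ge0$ off $\mathcal E$ as well, (19) gives, on every outcome,
$$\hat R(T)\ge\tfrac1{25}\big(G_2\mathbf 1_{\mathcal E}-|F|\big)-h_T.\tag{20}$$

**Phase 5.** The final average of $\theta$ is zero. Every expert other than $0$ therefore trails expert $0$ by at least $T\kappa/n^2-G_1-G_2$. With probability tending to one, this exceeds $T\kappa/(2n^2)$. Since $h_T\le\beta_T\max H$, (19) shows that $w(T+1)\to e_0$ in probability. The function $H$ is bounded and continuous, so $\mathbb Eh_T=o(\sqrt T)$. Taking expectations in (20) yields
$$\mathbb ER(T)\ge\frac{\sqrt\tau}{25}\Big(\frac{\sqrt d}{12}-\frac14\Big)-o(\sqrt T).$$
As $\log N\asymp d^2$, this proves the claim for (7).

**Meta-CARE.** Both of its components have symmetric regularizers, so the same mechanism applies to both. Inequality (20) holds for each, with the same $G_2$ and $\mathcal E$ but with its own $F$ and $h_T$. The expectation of the smaller of their quasi-regrets is thus at least
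$$\frac{\sqrt\tau}{25}\Big(\frac{\sqrt d}{12}-\frac12\Big)-o(\sqrt T).$$
The combining rule is FTRL on two experts with the Shannon entropy and $\beta_t=\sqrt t$. The derivations of $Q_t\ge0$ and (19) apply to this schedule too. Its quasi-regret relative to the better component is therefore at least $-\sqrt T\log2$. Adding the two bounds proves the claim when $d$ exceeds a universal constant. □

## Appendix B. Proof of Theorem 2

**Part (i).** Let $\Gamma=\Gamma(M)$ and
$$\Lambda=\max_{2\le k\le N}\min\Big\{\sqrt{T\log k},\ \frac{\log k}{\Gamma_k}\Big\}.$$
Let $k\ge1$ be the largest index with $\sqrt{T\log k}\le\Lambda$. Every $j>k$ then satisfies $(\log j)/\Gamma_j\le\Lambda$, so
$$\Psi_T(\Gamma)\le\Lambda+\Lambda\sum_{j=2}^N\frac1{j\log j}\lesssim\Lambda\log\log(8N).$$
By (6), $\min\{T,\Lambda\}\lesssim\bar V_T(M)$. Apply the upper bound of Theorem 1.

**Part (ii).** Inequality (5), with $k=K_0$ and $d=\lfloor\log_2K_0\rfloor$, gives $V_T(M)\gtrsim\sqrt{T\log K_0}$ for $T\ge d$. Conversely, $\Psi_T(\Gamma(M))$ is at most $\sqrt{T\log K_0}$ plus a finite quantity that does not depend on $T$. Apply Theorem 1.

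**Part (iii).** Put $\Lambda=2\log N$ and $\Gamma_k=(\log k)/\Lambda$, and let $T>(\log N)/\Gamma_2^2$. In Appendix A.1 we then have $\varepsilon=0$ and $g=\Gamma$. So there is a permutation $m$ of $(1/4+\Gamma_k)_{k\in[N]}$ such that, on i.i.d. losses with mean $m$, the given policy has
$$\mathbb ER(T)\gtrsim I(0)\ge\Lambda\sum_{k=2}^N\frac1{k\log k}\gtrsim\Lambda\log\log(8N).$$

It remains to show that $\bar V_T(\{m\})\le2\Lambda$. Label the experts by increasing mean, and let the oracle follow expert $1$. Under any mechanism with conditional mean $m$, Hoeffding's lemma shows that $\exp\{2\Gamma_k(L_1(t)-L_k(t))\}$ is a supermartingale. Hence $\mathbb P(L_1(t)-L_k(t)>x)\le k^{-2x/\Lambda}$, and for every $t$,
$$\mathbb ER(t)\le\Lambda+\sum_{k\ge2}\int_\Lambda^\infty k^{-2x/\Lambda}\,dx=\Lambda+\Lambda\sum_{k\ge2}\frac1{2k^2\log k}\le2\Lambda.\qquad\square$$
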